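# Phase Ontologies: A Decidable Non-Monodic Fragment of Next-Free Temporal $\mathcal{ALCI}$ with Rigid Roles and Eventualities on Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal description logics with general concept inclusions usually become undecidable once a role can persist in time. We identify a decidable class of ontologies in the combination of $\mathcal{ALCI}$ with LTL over $(\mathbb Z,<)$. It has rigid roles, qualified restrictions, until and since on concepts, and Boolean role inclusions with diamonds, including eventualities such as $S\sqsubseteq\Diamond_F P$. These *phase ontologies* obey four restrictions. Their temporal operators are reflexive and exclude next. Their role inclusions hold for unrelated pairs. Role inclusions whose plain left-hand roles are all persistent are Horn. Fillers of persistent roles are Boolean combinations of diamond concepts. Dropping any one of the four restrictions makes consistency undecidable.

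We prove that consistency with phase ontologies is ExpSpace-complete (with unary timestamps) and NP-complete for data complexity. We then show that the individual histories permitted by a phase ontology are defined by a computable propositional LTL formula. Consequently, answering arbitrary temporal $\mathcal{ALCI}$ instance queries mediated by phase ontologies is decidable, and PSpace-complete for data complexity. The queries may use next and unrestricted fillers.

## 1. Introduction

An ontology-mediated query (OMQ) pairs a query with an ontology that supplies vocabulary and background knowledge. For timestamped data, the ontology is commonly written in a description logic (DL) combined with linear temporal logic LTL. Much temporal knowledge concerns relationships, and this is where such combinations fail. With general concept inclusions (CIs), rigid roles make temporal $\mathcal{ALC}$ undecidable (Gabbay et al., 2003; Lutz et al., 2008), and even temporal $\mathcal{EL}$ (Artale et al., 2007a). The usual remedy is *monodicity* (Hodkinson et al., 2000): temporal operators are applied only to formulas with at most one free variable. This rules out temporal operators on roles.

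Artale et al. (2022), building on Kontchakov et al. (2020), went beyond monodicity in *DL-Lite*. They proved that Boolean CIs with Horn temporal role inclusions (RIs) give an ExpSpace-complete logic, whereas guarded Boolean RIs give an undecidable one. Two things are missing from this decidable logic. Its axioms cannot react to the properties of a role successor. Its RIs cannot say that something must *eventually* happen to a pair.

A hospital ontology illustrates both needs:

$$\mathsf{admittedTo}\sqsubseteq\Diamond_F\,\mathsf{dischargedFrom}\sqcup\Diamond_F\,\mathsf{transferredFrom},\tag{1}$$

$$\Diamond_P\,\mathsf{hasParent}\sqcup\Diamond_F\,\mathsf{hasParent}\sqsubseteq\mathsf{hasParent},\tag{2}$$

$$\mathsf{Symptomatic}\sqcap\exists\mathsf{hasParent}.\Diamond_P\,\mathsf{Diagnosed}\sqsubseteq\mathsf{Monitored}\ \mathcal U\ \mathsf{Cleared},\tag{3}$$

$$\exists\mathsf{admittedTo}.\mathsf{Quarantined}\sqsubseteq\Diamond_F\,\mathsf{Tested}.\tag{4}$$

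By (1), a patient eventually leaves the very ward to which they were admitted. By (2), parenthood is rigid, and (3) passes temporal information along this rigid role. Axiom (4) inspects the current state of a successor.

We show that all these features can be had together if the ontology cannot count time steps. We therefore use reflexive temporal operators and omit next. Roles that the RIs may force to hold over whole intervals, such as $\mathsf{hasParent}$, are called *persistent*. In a *phase ontology*, the RIs hold for unrelated pairs, and those whose plain left-hand roles are all persistent are Horn. In addition, the filler of a persistent role is a Boolean combination of diamond concepts, as in (3). The restrictions are syntactic: concepts and roles may change infinitely often in a model.

**Theorem A.** *Consistency of a phase ontology with an ABox, whose timestamps are given in unary, is ExpSpace-complete. For data complexity, it is NP-complete.*

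Thus, the combined complexity equals that of the logic of Artale et al. (2022), and the data complexity equals that of atemporal $\mathcal{ALC}$. Their projection of ontologies onto propositional LTL relies on Horn RIs having least models. Our RIs need not have least models, but a projection still exists.

**Theorem B.** *Given a phase ontology, one can compute a propositional LTL formula (with next) that defines exactly the concept histories of the elements of its models.*

The projection allows us to remove all restrictions from the query.

**Theorem C.** *Answering OMQs that consist of a phase ontology and an arbitrary temporal $\mathcal{ALCI}$ concept is decidable. For data complexity, it is PSpace-complete.*

On the ontology side, no restriction can simply be removed.

**Theorem D.** *Consistency becomes undecidable if any one of the four conditions defining phase ontologies is dropped.*

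In particular, the absence of next is essential. Phase ontologies are therefore incomparable with the full languages of Artale et al. (2022), whose operators are strict and include next.

The upper bounds are obtained as follows.

- **(thin)** The history of a pair can be thinned so that it changes polynomially often, apart from events that recur forever. Recurring events can be synchronised by letting one element wait for the other.
- **(game)** Neighbouring elements then share only a few time intervals. It remains to decide whether these intervals can be made long enough for all descendants while staying finite. We reduce this to an $\omega$-regular game.
- **(prj)** By freezing short intervals in the game, we compute the exact lengths that suffice. This gives the projection onto LTL.

Section 2 defines the language. Section 3 deals with consistency, Section 4 with the projection, and Section 5 with data complexity and queries. Section 6 lists open problems.

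### 1.1 Related Work

Decidability in the presence of rigid or temporalised roles has been obtained in several ways. One can give up qualified restrictions, as in temporal *DL-Lite* (Artale et al., 2007a, 2014, 2022; Kontchakov et al., 2020). One can give up the order of time (Artale et al., 2007b), or apply temporal operators to axioms only (Baader et al., 2012). One can also work with fragments of temporal $\mathcal{EL}$ (Gutiérrez-Basulto et al., 2015, 2016; Bourgaux et al., 2025). We know of no earlier decidable logic that combines general Boolean CIs, directed temporal operators on concepts, qualified restrictions on rigid roles, and eventualities on roles.

We take beams, rods and their unravelling from Artale et al. (2022). The invariance of next-free formulas under stuttering goes back to Lamport (1983). Keeping first and last occurrences is familiar from small-model arguments for diamond logics (Sistla & Clarke, 1985).

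The closest technique comes from DLs with concrete domains, in which each element stores a fixed number of time points or integers (Lutz, 2001; Labai et al., 2020). Demri and D'Souza (2007) and Labai et al. (2020) use a condition that forbids infinitely many strict inequalities between two bounds. It is necessary in general and sufficient for regular structures. Our winning condition adapts this idea. The difference is that our elements carry entire LTL histories and may need new successors at every moment, including the moments inserted to make room for other successors. The computation of minimal lengths in Section 4 follows the style of Rackoff (1978) and Valk and Jantzen (1985).

## 2. Temporal $\mathcal{ALCI}$ and Phase Ontologies

A *role* $S$ is a role name $P$ or its inverse $P^-$, with $(P^-)^-=P$. *Concepts* are built from concept names $A$ by the grammar

$$C ::= \top\mid A\mid\neg C\mid C\sqcap C\mid\exists S.C\mid C\,\mathcal U\,C\mid C\,\mathcal S\,C\mid\bigcirc_F C\mid\bigcirc_P C.$$

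We call $\exists S.D$ a *restriction* with *filler* $D$. We abbreviate $\top\,\mathcal U\,C$ by $\Diamond_F C$ and $\top\,\mathcal S\,C$ by $\Diamond_P C$, and use $\bot$, $\sqcup$, $\forall$, $\Box_F$, $\Box_P$ as usual.

An *interpretation* is a sequence of DL interpretations $\mathcal I(n)$, $n\in\mathbb Z$, with a common domain and a common interpretation of individual names. The operators $\bigcirc_F$ and $\bigcirc_P$ refer to $n+1$ and $n-1$. Until is *reflexive*: $C\,\mathcal U\,D$ holds at $n$ if $D$ holds at some $m\ge n$ and $C$ holds throughout $[n,m)$. Since is its mirror image. A concept is *next-free* if it contains neither $\bigcirc_F$ nor $\bigcirc_P$.

A *phase concept* is a Boolean combination of $\top$ and next-free concepts $\Diamond_F C$ and $\Diamond_P C$. A *phase condition* is a Boolean combination of $\top$ and expressions $\Diamond_F S$ and $\Diamond_P S$, which are evaluated reflexively on pairs of elements. On a fixed element or pair, each diamond changes its truth value at most once.

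A *TBox* $\mathcal T$ is a finite set of CIs $C\sqsubseteq D$. An *RBox* $\mathcal R$ is a finite set of RIs

$$S_1\sqcap\dots\sqcap S_k\sqcap\delta\ \sqsubseteq\ S_{k+1}\sqcup\dots\sqcup S_{k+m},\tag{5}$$

where $k,m\ge0$ and $\delta$ is a phase condition. We call $S_1,\dots,S_k$ the *body roles* and the other $S_i$ the *head roles*. Diamonds on the right, as in (1), are moved into $\delta$ by negating them. We assume that $\mathcal R$ is closed under inverting all roles in an RI. All inclusions must hold at all moments.

The set of *persistent* roles is the least set that contains the head roles of an RI whenever it contains all of its body roles. In particular, it contains the head roles of RIs with $k=0$. It is closed under inverses.

**Definition 1.** An ontology $\mathcal O=\mathcal T\cup\mathcal R$ is a *phase ontology* if:

- **(next)** all concepts in $\mathcal T$ are next-free;
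- **(guard)** every RI holds for a pair that never belongs to any role;
- **(horn)** $m\le1$ in every RI whose body roles are all persistent;
- **(phase)** if $\exists S.D$ occurs in $\mathcal T$ and $S$ is persistent, then $D$ is a phase concept.

An *ABox* $\mathcal A$ is a nonempty finite set of facts $A(a,n)$ and $P(a,a',n)$, with $n$ in unary. We write $\mathsf{tem}(\mathcal A)$ for the least interval containing its timestamps. The pair $(\mathcal O,\mathcal A)$ is *consistent* if it has a model.

An *OMQ* is a pair $(\mathcal O,Q)$, where $Q$ is any concept. It is *atomic* if $Q$ is a concept name. For $a$ in $\mathcal A$ and $n\in\mathsf{tem}(\mathcal A)$, the pair $(a,n)$ is a *certain answer* if $a$ belongs to $Q$ at $n$ in every model of $(\mathcal O,\mathcal A)$. Completeness for data complexity means membership for every fixed ontology or OMQ and hardness for some.

### 2.1 Remarks on Expressive Power

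Axioms (1)–(4) form a phase ontology. We note three general families of examples.

First, suppose that every RI has a body role. Then no role is persistent and **(guard)** holds. So such RIs, with arbitrary disjunctions and diamonds, can be added to *any* next-free TBox.

Second, reflexive boxes on roles are definable. With fresh roles $S'$ and $\bar S$, the RIs

$$\Diamond_P S'\sqsubseteq S,\qquad S\sqcap\bar S\sqsubseteq\bot,\qquad S\sqcap\neg\Diamond_F\bar S\sqsubseteq S'$$

make $S'$ equal to $\Box_F S$. They can always be satisfied by taking $\bar S$ to be the complement of $S$. Hence we cover *DL-Lite* with Boolean CIs, reflexive boxes, and Horn RIs with nonempty left-hand sides.

Third, a CI $C\sqsubseteq\exists S.D$ with persistent $S$ is expressible even if $D$ is not a phase concept. It suffices to write $C\sqsubseteq\exists S'.D$ and $S'\sqsubseteq S$ with a fresh $S'$.

## 3. Consistency of Phase Ontologies with Data

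We begin with the limits of the language. Two of our lower bounds simulate next along the history of one element. Let $B$ be a concept name, and consider the CIs

$$B'\sqcap C\sqsubseteq C\ \mathcal U\ \neg B',\qquad B'\in\{B,\neg B\},\tag{6}$$

where $C$ ranges over some concept names and their negations. They force $B$ to keep changing. They also keep these names constant on *blocks*, the maximal intervals on which $B$ is constant. The next-free concept

$$\mathsf N C=\bigl(B\sqcap(B\,\mathcal U\,(\neg B\sqcap C))\bigr)\sqcup\bigl(\neg B\sqcap(\neg B\,\mathcal U\,(B\sqcap C))\bigr)$$

says that $C$ holds at the start of the next block. Different elements may have different blocks.

**Theorem 2.** *Consistency is undecidable for each of the four classes obtained by dropping one condition from Definition 1.*

*Proof.* **(next)** Take a deterministic two-counter machine started with empty counters (Minsky, 1967), and use its states as concept names. An element *represents* a configuration $(q,c_1,c_2)$ if it is in $q$ at $0$ and in $C_i$ at $c_i$. For $i=1,2$ and $X\in\{C_i,D_i\}$, take

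$$S\sqcap\neg\Diamond_F P_i\sqsubseteq\bot,\qquad\exists P_i.\top\sqsubseteq D_i,\qquad\exists P_i^-.\top\sqsubseteq C_i,\qquad X\sqsubseteq\bigcirc_F\Box_F\neg X.$$

For each transition from $q$ to $q'$, add

$$q\sqcap Z_1\sqcap Z_2\sqsubseteq\exists S.q'\sqcap\Diamond_F\Delta_1\sqcap\Diamond_F\Delta_2.$$

Here $Z_i$ is $C_i$ if the transition requires counter $i$ to be zero, and $\neg C_i$ if it requires it to be positive. The concept $\Delta_i$ is $C_i\sqcap\bigcirc_F D_i$ for an increment, $D_i\sqcap\bigcirc_F C_i$ for a decrement, and $C_i\sqcap D_i$ otherwise. Add $q\sqsubseteq\bot$ for the halting state, and take the ABox $\{q_0(a,0),C_1(a,0),C_2(a,0)\}$.

If $u$ represents a configuration, then $D_i$ holds at $u$ exactly at the new value of counter $i$. An $S$-successor of $u$ must be a $P_i$-successor at that moment. So the successor in $q'$ represents the next configuration. Conversely, an infinite run gives a model consisting of a chain of such elements. Consistency is thus equivalent to non-halting. No role is persistent.

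**(guard)** Replace $\bigcirc_F$ by $\mathsf N$ above, add (6) for the names used there, and add

$$\Diamond_P P\sqcap\Diamond_F P\sqsubseteq V',\qquad\neg(\Diamond_P P\sqcap\Diamond_F P)\sqsubseteq V,$$

$$\exists V^-.\top\sqsubseteq\neg A,\qquad\exists V'.\top\sqsubseteq B,\qquad B\sqsubseteq\exists P.A.$$

If some element is in $B$ at $n$, then some $v$ is in $A$ at $n$. No pair $(u,v)$ is then in $V$, so all these pairs are in $V'$, and every $u$ is in $B$ at $n$. Hence all elements have the same blocks, and the previous argument applies to blocks in place of moments.

Conversely, extend the chain model by an element $v_n$ for each even $n$. Exactly at moment $n$, put $v_n$ in $A$ and all pairs $(u,v_n)$ in $P$. Let $B$ hold everywhere at exactly the even moments, let $V'=P$, and let $V$ be its complement. This is a model.

**(phase)** We use the standard reduction of $\mathbb N\times\mathbb N$ tiling (Berger, 1966; cf. Lutz et al., 2008). Make $R$ rigid as in (2), and take $\top\sqsubseteq\exists R.\top$, $B\sqsubseteq\forall R.B$ and $\neg B\sqsubseteq\forall R.\neg B$. With (6), this gives an infinite $R$-chain of elements with common blocks. Place one tile $T_\tau$ on each block. Match tiles horizontally using $\mathsf N$, and vertically using CIs $T_\tau\sqsubseteq\forall R.\bigsqcup T_{\tau'}$, where $\tau'$ ranges over the tiles allowed above $\tau$.

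**(horn)** In the last reduction, replace each CI $C\sqsubseteq\forall R.D$ by $R\sqsubseteq R_1\sqcup R_2$, $\exists R_1.\top\sqsubseteq\neg C$ and $\exists R_2^-.\top\sqsubseteq D$, with fresh $R_1,R_2$ (cf. Kontchakov et al., 2020). This preserves consistency, and all fillers become $\top$. ∎

From now on, $\mathcal O=\mathcal T\cup\mathcal R$ is a phase ontology. We fix a finite signature that contains the names in $\mathcal O$ and in the data and query at hand. Its set of roles is denoted by $\mathsf{rol}$.

### 3.1 Beams and Rods

The *atoms* are the concept names and all restrictions occurring in $\mathcal T$. Every subconcept of $\mathcal T$ can be read as a next-free LTL formula over the atoms. A *beam* is a map $\mathbf b$ from $\mathbb Z$ to sets of atoms that satisfies all CIs at all moments. A *rod* is a map $\mathbf r\colon\mathbb Z\to2^{\mathsf{rol}}$ that satisfies all RIs at all moments. Inverting every role in $\mathbf r$ gives a rod $\mathbf r^-$.

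A rod $\mathbf r$ *links* $\mathbf b$ to $\mathbf b'$ if, for all $n$ and all restrictions $\exists S.D$,

$$\begin{aligned}S\in\mathbf r(n)\text{ and }\mathbf b',n\models D\quad&\text{imply}\quad\exists S.D\in\mathbf b(n),\\ S^-\in\mathbf r(n)\text{ and }\mathbf b,n\models D\quad&\text{imply}\quad\exists S.D\in\mathbf b'(n).\end{aligned}\tag{7}$$

A *demand* of $\mathbf b$ is a pair $(\exists S.D,n)$ with $\exists S.D\in\mathbf b(n)$. A beam $\mathbf b'$ *meets* it if $\mathbf b',n\models D$ and some rod $\mathbf r$ with $S\in\mathbf r(n)$ links $\mathbf b$ to $\mathbf b'$. A set of beams is *closed* if every demand of a member is met by a member. The union $W_{\mathcal O}$ of all closed sets is closed.

**Lemma 3.** *(i) $W_{\mathcal O}$ is the set of beams of elements of models of $\mathcal O$.*

*(ii) $(\mathcal O,\mathcal A)$ is consistent iff there are beams $\mathbf b_a\in W_{\mathcal O}$ and rods $\mathbf r_{aa'}=\mathbf r_{a'a}^-$, for all individuals $a,a'$ of $\mathcal A$, that contain the facts of $\mathcal A$ and are such that $\mathbf r_{aa'}$ links $\mathbf b_a$ to $\mathbf b_{a'}$.*

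*Proof.* The beams of a model form a closed set, and its pairs supply the rods. Conversely, start with a single element for (i), or with the individuals and their rods for (ii). For every demand of every element, add a fresh child with a beam in $W_{\mathcal O}$ that meets it, attached by the corresponding rod. Repeat this forever. Give all remaining pairs the empty rod, which **(guard)** permits.

By induction on $C$, an element belongs to $C$ at $n$ iff its beam satisfies $C$ at $n$. For a restriction, one direction is (7) and the other holds because all demands are met. So we have a model. ∎

A *stretching* is a non-decreasing surjection $h\colon\mathbb Z\to\mathbb Z$. For every word $w$ on $\mathbb Z$ and every next-free $\varphi$, induction on $\varphi$ gives

$$w\circ h,n\models\varphi\quad\text{iff}\quad w,h(n)\models\varphi.\tag{8}$$

So beams, rods and links are preserved under a common stretching. It follows that $W_{\mathcal O}$ is closed under stretchings.

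### 3.2 Outlines

We next replace rods by finite objects that each of the two endpoints can check on its own.

A *label* is a triple $\lambda=(\rho,X,Y)$, where $\rho\subseteq\mathsf{rol}$, $X$ is a set of restrictions $\exists S.D$ with $S\in\rho$, and $Y$ is a set of restrictions $\exists S.D$ with $S^-\in\rho$. Intuitively, $X$ and $Y$ are the restrictions that a pair makes true at its first and second element. Put $\lambda^-=(\rho^-,Y,X)$ and

$$\mathsf{fit}(\lambda)=\bigwedge_{E\in X}E\ \wedge\bigwedge_{\exists S.D\in Y}D\ \wedge\bigwedge_{\exists S.D\notin Y,\ S^-\in\rho}\neg D.$$

The definition immediately gives the following property.

$(*)$ If $\mathbf b,n\models\mathsf{fit}(\lambda)$ and $\mathbf b',n\models\mathsf{fit}(\lambda^-)$, then (7) holds at $n$ with $\rho$ in place of $\mathbf r(n)$, and $\mathbf b',n\models D$ for all $\exists S.D\in X$.

An *outline* is a triple $o=(e,\Lambda_F,\Lambda_P)$. Here $e$ maps $\mathbb Z$ to labels and has finitely many *changes*, that is, moments $n$ with $e(n)\ne e(n+1)$. The sets $\Lambda_F$ and $\Lambda_P$ contain at most $|\mathsf{rol}|$ labels each, and describe events that recur in the future and in the past. We obtain $o^-$ by inverting all labels, and put $o\circ h=(e\circ h,\Lambda_F,\Lambda_P)$.

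A beam *fits* $o$ if it satisfies $\mathsf{fit}(e(n))$ at every $n$, as well as

$$\bigwedge_{\lambda\in\Lambda_F}\Box_F\Diamond_F\,\mathsf{fit}(\lambda)\ \wedge\bigwedge_{\lambda\in\Lambda_P}\Box_P\Diamond_P\,\mathsf{fit}(\lambda).\tag{9}$$

By (8), if $\mathbf b$ fits $o$, then $\mathbf b\circ h$ fits $o\circ h$.

A *frame* for $o$ is a nonempty interval $[p,q]$ such that $e$ is constant on $(-\infty,p]$ and on $[q,\infty)$. A *completion* over this frame is obtained from $e$ by overwriting some positions after $q$ with labels from $\Lambda_F$, and some positions before $p$ with labels from $\Lambda_P$. Each label of these sets must be used infinitely often on its side. We call $o$ *admissible* if the role sets of every completion form a rod.

Admissibility depends only on $\Lambda_F$, $\Lambda_P$ and the list of labels on the maximal constant intervals of $e$. Indeed, if two outlines agree on these, then completions with the same tails are stretchings of a common word, and (8) applies. Admissibility is also preserved under inversion.

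**Lemma 4.** *Let $\mathbf r$ link $\mathbf b$ to $\mathbf b'$, and let $M_0\subseteq\mathbb Z$ be finite. For $\rho\subseteq\mathbf r(n)$, put*

$$\mathsf{lab}(\rho,n)=\bigl(\rho,\ \{\exists S.D\mid S\in\rho,\ \mathbf b',n\models D\},\ \{\exists S.D\mid S^-\in\rho,\ \mathbf b,n\models D\}\bigr).$$

*There is an admissible outline $o$ with at most $2|M_0|+4|\mathsf{rol}|+2|\mathcal T|$ changes such that $\mathbf b$ fits $o$, $\mathbf b'$ fits $o^-$, and $e(n)=\mathsf{lab}(\mathbf r(n),n)$ for $n\in M_0$. If $\mathbf b=\mathbf b'$ and $\mathbf r=\mathbf r^-$, then every label in $o$ equals its inverse.*

*Proof.* Let $\nu(n)$ be the set of expressions $\Diamond_F S$ and $\Diamond_P S$ that are true in $\mathbf r$ at $n$. Consider the RIs whose body roles are all persistent and whose phase condition is true under $\nu(n)$. By **(horn)**, they have at most one head role. Let $\mathsf{bg}(n)$ be the least set of roles closed under those that have one.

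The set $\mathsf{bg}(n)$ consists of persistent roles and is contained in $\mathbf r(n)$. It satisfies every RI under $\nu(n)$. Indeed, an RI with a non-persistent body role holds vacuously, and an RI with no head role holds because it holds for $\mathbf r(n)$. The remaining RIs hold by construction.

Let $M$ consist of $M_0$ and the first and last occurrences in $\mathbf r$ of each role, where these exist. Define

$$e(n)=\begin{cases}\mathsf{lab}(\mathbf r(n),n),&n\in M,\\ \mathsf{lab}(\mathsf{bg}(n),n),&n\notin M.\end{cases}$$

For each role $S$ that occurs arbitrarily late in $\mathbf r$, choose a label that contains $S$ and equals $\mathsf{lab}(\mathbf r(n),n)$ for arbitrarily large $n$. These labels form $\Lambda_F$. Define $\Lambda_P$ symmetrically. By (7), $\mathbf b$ fits $o$ and $\mathbf b'$ fits $o^-$. The last claim of the lemma holds because $\mathcal R$ is closed under inversion.

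If $\nu(n)\ne\nu(n+1)$, then some role has its last occurrence at $n$ or its first occurrence at $n+1$. Therefore $n,n+1\notin M$ implies $\mathsf{bg}(n)=\mathsf{bg}(n+1)$. In this case, $e$ can change at $n$ only if the filler of a persistent role changes in $\mathbf b$ or $\mathbf b'$. By **(phase)**, this happens at most $2|\mathcal T|$ times. There are at most $2|M|$ other changes, which gives the bound.

It remains to prove admissibility. Consider a completion over a frame $[p,q]$. First and last occurrences of roles are kept in $e$, and the roles of $e(n)$ lie in $\mathbf r(n)$. So every change of $\nu$ is a change of $e$. Thus $\nu$ is constant on $(-\infty,p]$ and on $[q,\infty)$, and all first and last occurrences lie in $[p,q]$.

The role set of the completion at $n$ is therefore either $\mathsf{bg}(n)$ or $\mathbf r(n')$ for some $n'$ with $\nu(n')=\nu(n)$. In both cases it satisfies the RIs under $\nu(n)$. It suffices to show that $\nu$ gives the true diamonds of the completion.

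If $S$ occurs in the completion at $n$, then $\Diamond_F S,\Diamond_P S\in\nu(n)$. So no new diamond becomes true anywhere. Conversely, let $\Diamond_F S\in\nu(n)$. Either $S$ has a last occurrence in $\mathbf r$, which is at least $n$ and is retained, or $S$ occurs in a label of $\Lambda_F$. In both cases, $\Diamond_F S$ holds at $n$ in the completion. The past is symmetric. ∎

Two beams that fit $o$ and $o^-$ may offer a recurring event at different moments. Stretching one of them repairs this.

**Lemma 5.** *Let $o_1,\dots,o_m$ be admissible outlines with a common frame $J$. Suppose that $\mathbf b_i$ fits $o_i$ and $\mathbf b'$ fits $o_i^-$, for all $i$. Then there are a stretching $h$, which is the identity on $J$, and completions $c_i$ of $o_i$ over $J$ such that, for all $i$ and $n$,*

$$\mathbf b_i,n\models\mathsf{fit}(c_i(n))\qquad\text{and}\qquad\mathbf b'\circ h,n\models\mathsf{fit}(c_i(n)^-).$$

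*In particular, the role sets of $c_i$ form a rod linking $\mathbf b_i$ to $\mathbf b'\circ h$.*

*Proof.* We define $h$ to the right of $J$ in rounds, cycling through the pairs $(i,\lambda)$ with $\lambda$ in the set $\Lambda_F$ of $o_i$. If there are no such pairs, $h$ is the identity there.

In the round for $(i,\lambda)$, increase $h$ by one at each step until it reaches a new point at which $\mathbf b'$ satisfies $\mathsf{fit}(\lambda^-)$. Then keep $h$ constant until a moment $n$ at which $\mathbf b_i$ satisfies $\mathsf{fit}(\lambda)$, and put $c_i(n)=\lambda$. Both stages end by (9), and every round increases $h$. Proceed symmetrically to the left of $J$.

At a position that is not overwritten, $c_i(n)=e_i(n)=e_i(h(n))$, so both requirements hold there too. The last claim follows from admissibility and $(*)$. ∎

Put $K=4|\mathsf{rol}|+2|\mathcal T|+2$. An outline is *small* if it is admissible and has at most $K$ changes. A small outline $o$ *serves* a demand $(E,n)$ of $\mathbf b$ if $\mathbf b$ fits $o$ and $E$ is in the $X$-component of $e(n)$. A small outline is *good* if some beam in $W_{\mathcal O}$ fits it.

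**Lemma 6.** *(i) Let $W$ be a set of beams. Suppose that every demand of a member of $W$ is served by some $o$ such that a member of $W$ fits $o^-$. Then $W\subseteq W_{\mathcal O}$.*

*(ii) A beam belongs to $W_{\mathcal O}$ iff each of its demands is served by some $o$ with $o^-$ good.*

*Proof.* (i) The set $W'$ of all stretchings of members of $W$ satisfies the same hypothesis. Given a demand $(E,n)$ of a member of $W'$, apply Lemma 5 with $m=1$ and a frame containing $n$. By $(*)$, the demand is met by a member of $W'$. So $W'$ is closed.

(ii) For the forward direction, use Lemma 4 with $M_0=\{n\}$. For the converse, apply (i) to $W_{\mathcal O}\cup\{\mathbf b\}$. ∎

### 3.3 Certificates

Whether an outline is good depends on the lengths of its intervals. Longer intervals never hurt, but it may be that no finite length is enough.

**Example 7.** Let $R$ be rigid and let $\mathsf{Alive}$ abbreviate $\Diamond_P A\sqcap\Diamond_F A$. Take

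$$A\sqsubseteq\exists R.\Diamond_F\Diamond_P A,\qquad\exists R.\mathsf{Alive}\sqsubseteq\mathsf{Alive},\qquad A\sqsubseteq\Diamond_F\Diamond_P(\mathsf{Alive}\sqcap\neg\exists R.\mathsf{Alive}).$$

An element with a nonempty lifespan has a successor with a strictly smaller nonempty lifespan. A long finite lifespan accommodates any given number of generations. Nevertheless, no element of a model has a finite nonempty lifespan.

We show that infinite descents of this kind are the only obstacle beyond local satisfiability. Some moments, such as those in $\mathsf{tem}(\mathcal A)$, must not be stretched, so we keep track of them.

Fix $z\ge0$. A *marked outline* is a pair $(\Gamma,o)$, where $o$ is small and $\Gamma\subseteq\mathbb Z$ has $z$ elements. Its *cells* are the singletons in $\Gamma$, called *frozen*, and the maximal intervals disjoint from $\Gamma$ on which $e$ is constant, called *elastic*. Its *shape* consists of $\Lambda_F$, $\Lambda_P$ and the left-to-right list of cells, recording for each cell only its label and whether it is frozen. A *span* is a nonempty union of consecutive bounded elastic cells. We name a span by the numbers of its first and last cells, so we can also speak of the spans of a shape.

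For two small outlines $o,o'$, the *joint shape* of $(\Gamma,o,o')$ is defined in the same way from the word $n\mapsto(e(n),e'(n))$ and the four sets of recurring labels. It *starts* at the shape of $(\Gamma,o)$ and *ends* at the shape of $(\Gamma,o'^-)$. For spans $I$ of $(\Gamma,o)$ and $I'$ of $(\Gamma,o'^-)$, it determines whether $I'\subseteq I$ and whether $I'=I$.

Below, 'polynomial' and 'exponential' refer to the sum of $z$, $|\mathcal O|$ and the size of the signature. Shapes and joint shapes have polynomial descriptions, so there are exponentially many of them.

**Definition 8.** A *$z$-certificate* is a finite directed multigraph whose nodes $s$ are labelled with shapes $\sigma_s$ and whose edges are labelled with joint shapes, subject to three conditions.

- **(c1)** The label of an edge from $s$ to $s'$ starts at $\sigma_s$ and ends at $\sigma_{s'}$.
- **(c2)** For each node $s$, there are a marked outline $(\Gamma_s,o_s)$ of shape $\sigma_s$ and a beam $\mathbf b_s$ fitting $o_s$ with the following property. Every demand of $\mathbf b_s$ is served by some $o'$ such that the joint shape of $(\Gamma_s,o_s,o')$ labels an edge leaving $s$.
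- **(c3)** No cycle of the *span graph* contains a strict edge. The vertices of this graph are the pairs $(s,I)$ with $I$ a span of $\sigma_s$. An edge from $s$ to $s'$ gives an edge from $(s,I)$ to $(s',I')$ if its label says that $I'\subseteq I$. The latter edge is *strict* if the inclusion is proper.

We use the following standard facts. Satisfiability in propositional LTL with past over $\mathbb Z$ is in PSpace, and a satisfiable formula has a computable model that is ultimately periodic in both directions (Sistla & Clarke, 1985; fold $\mathbb Z$ onto $\mathbb N$).

**Lemma 9.** *Whether a graph of exponential size is a $z$-certificate can be decided in exponential space. Witnesses for **(c2)** can be computed.*

*Proof.* Let $\alpha_1,\dots,\alpha_p$ be LTL formulas, with some indices other than $1$ and $p$ declared frozen. Put $f_p=\Box_F\alpha_p$ and, for $i<p$,

$$f_i=\begin{cases}\alpha_i\wedge\bigcirc_F f_{i+1},&\text{if }i\text{ is frozen},\\ \alpha_i\wedge\bigcirc_F(\alpha_i\,\mathcal U\,f_{i+1}),&\text{otherwise}.\end{cases}$$

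Define $f'_i$ as the mirror image, starting from $f'_1=\Box_P\alpha_1$, and put $\mathsf{cut}_j=f_j\wedge f'_j$. This formula holds at $n$ iff $\mathbb Z$ splits into $p$ consecutive nonempty intervals such that the frozen ones are singletons, $\alpha_i$ holds throughout the $i$th, and $n$ lies in the $j$th.

For **(c2)**, use a variable for each atom, a variable for each label of $e_s$, and a variable for membership in $\Gamma_s$. A $\mathsf{cut}$ formula says that $(\Gamma_s,o_s)$ has shape $\sigma_s$. The conditions that $\mathbf b_s$ is a beam and fits $o_s$ translate directly into LTL.

Given the label $\xi$ of an edge leaving $s$, let $\alpha_i$ say that $\Gamma_s$ and $e_s$ are as in the $i$th cell of $\xi$ and that $\mathsf{fit}(\lambda'_i)$ holds, where $\lambda'_i$ is the second label of that cell. For each restriction $E$, require that $E$ always implies a disjunction over all such $\xi$ and all $j$ with $E$ in the $X$-component of $\lambda'_j$. The disjunct for $\xi$ and $j$ is the conjunction of $\mathsf{cut}_j$ with (9) for the second outline of $\xi$. The resulting formula has exponential size and is satisfiable iff **(c2)** holds for $s$.

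We must also check that the graph is labelled with shapes of admissible outlines. The completions for a given list of labels are LTL-definable using an auxiliary variable for the frame, so this is another LTL satisfiability test. The remaining checks are direct inspections of the graph. ∎

**Lemma 10.** *There is a $z$-certificate of exponential size that contains the shape of every marked outline $(\Gamma,o)$ with $o$ good.*

*Proof.* Two players, Builder and Spoiler, play on shapes. At $\sigma$, Builder chooses a set $\Xi$ of joint shapes starting at $\sigma$ such that **(c2)** holds for a node with shape $\sigma$ and outgoing labels $\Xi$. Spoiler chooses $\xi\in\Xi$, and the game continues at the shape where $\xi$ ends. A player who cannot move loses.

A *thread* of an infinite play is a sequence of spans, one for each round from some round on, each contained in the previous one according to the joint shapes chosen. Builder wins iff no thread has infinitely many proper inclusions.

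Builder wins from the shape of $(\Gamma,o)$ whenever $o$ is good. She keeps in mind the actual outline $o$ and a beam $\mathbf b\in W_{\mathcal O}$ that fits it. She plays the joint shapes of all $(\Gamma,o,o')$ such that $\mathbf b$ fits $o'$ and $o'^-$ is good. This move is legal by Lemma 6 (ii). When Spoiler chooses $\xi$, she continues with $(\Gamma,o'^-)$ for one such $o'$ that gives $\xi$. Every thread is then a decreasing sequence of actual finite sets, so it has finitely many proper inclusions.

A nondeterministic Büchi automaton with polynomially many states recognises the infinite plays lost by Builder, by guessing a thread. Her winning condition is therefore recognised by a deterministic parity automaton with exponentially many states (Piterman, 2007). The product of the game with this automaton is a finite parity game in which Builder has exponentially many positions. She has one positional strategy that wins from all her winning positions (Emerson & Jutla, 1991).

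Take as nodes her positions reachable under this strategy from the shapes of good marked outlines, paired with the initial state. Take as edges Spoiler's possible replies. Conditions **(c1)** and **(c2)** hold by the rules. A cycle violating **(c3)** could be reached and then repeated forever, producing a play that follows the strategy and is lost by Builder. So **(c3)** holds. ∎

The converse is the main step. It turns a certificate into actual interval lengths.

**Lemma 11.** *Given a $z$-certificate, one can compute a number $L\ge1$ with the following property. If the shape of $(\Gamma,o)$ occurs in the certificate and all its bounded elastic cells have length at least $L$, then $o$ is good.*

*Proof.* Fix witnesses $(\Gamma_s,o_s)$ and $\mathbf b_s$ for **(c2)**. Let $N\ge1$ bound the lengths of all their bounded cells, and put $\beta=2N$. Let $\mathsf{rk}(s,I)$ be the largest number of strict edges on a walk from $(s,I)$ in the span graph. It is finite by **(c3)**. Choose $L\ge1$ with $L\ge\beta^{\mathsf{rk}(s,I)+1}$ for all $(s,I)$.

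Call $(\Gamma,o)$ *roomy for $s$* if it has shape $\sigma_s$ and

$$|I|\ge\beta^{\mathsf{rk}(s,I)+1}\quad\text{for each of its spans }I.$$

It suffices to prove that roomy outlines are good.

Let $(\Gamma,o)$ be roomy for $s$. Choose a stretching $h$ that maps each of its cells onto the corresponding cell of $(\Gamma_s,o_s)$ as follows. Every point of an unbounded cell gets $L$ preimages. A bounded elastic cell $c$ of $(\Gamma,o)$ is distributed as evenly as possible. Since $|c|\ge\beta$, each point of $h(c)$ then has at least

$$\lfloor|c|/N\rfloor\ \ge\ |c|/\beta\tag{10}$$

preimages. We have $o=o_s\circ h$, so $\mathbf b_s\circ h$ fits $o$. Let $W$ be the set of all beams $\mathbf b_s\circ h$ obtained in this way, for all $s$ and all marked outlines roomy for $s$. We verify the hypothesis of Lemma 6 (i), which will complete the proof.

Let $(E,n)$ be a demand of $\mathbf b_s\circ h$. For the demand $(E,h(n))$ of $\mathbf b_s$, condition **(c2)** gives an outline $o'$ and an edge from $s$ to some $s'$. The outline $o'\circ h$ serves $(E,n)$. We claim that $(\Gamma,(o'\circ h)^-)$ is roomy for $s'$, so that a member of $W$ fits it.

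Its shape is $\sigma_{s'}$ because $h$ does not duplicate frozen points. Its spans are the sets $h^{-1}(I')$, where $I'$ is a span of $(\Gamma_s,o'^-)$. If $I'$ meets an unbounded cell of $(\Gamma_s,o_s)$, then $|h^{-1}(I')|\ge L$, which is enough. Otherwise, the cells of $(\Gamma_s,o_s)$ that meet $I'$ are consecutive, bounded and elastic. Their union is a span $I\supseteq I'$, and there are two cases.

- If $I'=I$, then $\mathsf{rk}(s,I)\ge\mathsf{rk}(s',I')$. Hence $|h^{-1}(I')|=|h^{-1}(I)|\ge\beta^{\mathsf{rk}(s',I')+1}$.
- If $I'\subsetneq I$, then $\mathsf{rk}(s,I)\ge\mathsf{rk}(s',I')+1$. The set $I'$ contains a point of every cell in $I$, so (10) gives
$$|h^{-1}(I')|\ \ge\ |h^{-1}(I)|/\beta\ \ge\ \beta^{\mathsf{rk}(s,I)}\ \ge\ \beta^{\mathsf{rk}(s',I')+1}.$$

This proves the claim. ∎

### 3.4 Combined Complexity

**Theorem 12.** *Consistency of phase ontologies with ABoxes is ExpSpace-complete. Hardness holds even if all fillers are $\top$ and every RI has at most one head role.*

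*Proof. Upper bound.* Put $\Gamma=\mathsf{tem}(\mathcal A)$ and $z=|\Gamma|$. Guess a $z$-certificate within the size bound of Lemma 10, and verify it by Lemma 9. Then test whether there are beams $\mathbf b_a$ and rods $\mathbf r_{aa'}$ as in Lemma 3 (ii), with the requirement $\mathbf b_a\in W_{\mathcal O}$ replaced by the following one:

> every demand of $\mathbf b_a$ is served by some $o$ such that the shape of $(\Gamma,o^-)$ occurs in the certificate.

With separate variables for each beam and rod, and with the $\mathsf{cut}$ formulas, this is a satisfiability test for an LTL formula of exponential size.

If $(\mathcal O,\mathcal A)$ is consistent, the test succeeds for the certificate of Lemma 10, by Lemmas 3 and 6 (ii). Conversely, suppose it succeeds. Let $h$ be the stretching that is the identity on $\Gamma$, gives each point of $\Gamma$ one preimage, and gives every other point $L$ preimages. Apply $h$ to all beams, rods and serving outlines. The ABox facts, links and shapes are preserved, and all bounded elastic cells now have length at least $L$. By Lemmas 11 and 6 (ii), each $\mathbf b_a\circ h$ is in $W_{\mathcal O}$. So $(\mathcal O,\mathcal A)$ is consistent by Lemma 3. Savitch's theorem removes the nondeterminism.

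*Lower bound.* Given a set of tiles, a tile $\tau_0$ and $n\ge1$ in unary, it is ExpSpace-hard to decide whether $\{0,\dots,2^n-1\}\times\mathbb N$ can be tiled with $\tau_0$ at the origin. This follows from the usual encoding of non-halting space-bounded machines (van Emde Boas, 1997).

We write the tiling row by row on the blocks of one individual $a$. The ABox is $\{\mathsf{Init}(a,0)\}$, and

$$\mathsf{Init}\sqsubseteq\Box_F G\sqcap T_{\tau_0}\sqcap\neg B_1\sqcap\dots\sqcap\neg B_{n+1}.$$

Use (6) with $B=B_1$ for the names $B_i$ and $T_\tau$. Using $\mathsf N$, make $B_1,\dots,B_{n+1}$ a binary counter modulo $2^{n+1}$ with least significant bit $B_1$. Then $B_1,\dots,B_n$ give the column and $B_{n+1}$ the parity of the row. Require exactly one tile per block and horizontal matching within rows. All these CIs have an extra conjunct $G$ on the left, and their total size is polynomial.

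For vertical matching, take $G\sqsubseteq\exists S.\top$ and

$$S\sqcap(\Diamond_P M\sqcup\neg\Diamond_F R)\sqsubseteq\bot,\qquad R\sqcap\neg\Diamond_P M\sqsubseteq\bot,$$

$$\Diamond_P S\sqcap\neg\Diamond_P M\sqsubseteq V,\qquad\Diamond_P M\sqcap\Diamond_F R\sqsubseteq V'.$$

Suppose $(a,v)$ is in $S$ at $t$. Then $M$ first holds for this pair at some $m>t$, and $R$ holds at some $q\ge m$. Moreover, $V$ holds on $[t,m)$ and $V'$ on $[m,q]$.

For each name $A$ among the $B_i$ and $T_\tau$, take a fresh role $Z_A$ and let $[A]$ be $\Diamond_F Z_A\sqcup\Diamond_P Z_A$. This condition is constant in time for each pair. Write $U\sqcap\delta\Rightarrow C$ for the axioms $U\sqcap\delta\sqsubseteq U'$ and $\exists U'.\top\sqsubseteq C$, with $U'$ fresh. Say that $U$ *copies* $A$ if we include $U\sqcap[A]\Rightarrow A$ and $U\sqcap\neg[A]\Rightarrow\neg A$. We let $S$ copy all these names, $R$ copy $B_1,\dots,B_n$, and $V$ copy $B_{n+1}$. Finally, we add

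$$V'\sqcap[B_{n+1}]\Rightarrow\neg B_{n+1},\qquad V'\sqcap\neg[B_{n+1}]\Rightarrow B_{n+1},\qquad R\sqcap[T_\tau]\Rightarrow\bigsqcup T_{\tau'},$$

where $\tau'$ ranges over the tiles allowed above $\tau$.

At $a$, the bit $B_{n+1}$ now changes exactly once between $t$ and $q$. So $q$ lies in the next row and the same column, and its tile matches that at $t$. Hence every model yields a tiling.

Conversely, write a tiling on $a$ using blocks of length one. For each $t\ge0$, add an element $v_t$ that belongs to no concept name. Put $(a,v_t)$ in $S$ at $t$, in $M$ at the start of the next row, and in $R$ at $t+2^n$. Put it in $Z_A$ at $t$ whenever $a$ is in $A$ at $t$. Interpreting the remaining roles minimally gives a model. The ontology is a phase ontology of the stated form. ∎

## 4. Projecting Phase Ontologies onto LTL

Lemma 11 gives lengths that are sufficient. To describe $W_{\mathcal O}$ exactly, we need the minimal ones.

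**Theorem 13.** *Given a phase ontology $\mathcal O$, one can compute a propositional LTL formula $\Theta_{\mathcal O}$ over the atoms whose models are exactly the beams in $W_{\mathcal O}$.*

*Proof.* For each $z$, let $\mathfrak C_z$ be the disjoint union of all $z$-certificates within the size bound of Lemma 10. It is a certificate and is computable by Lemma 9. Let $L_z$ be the number that Lemma 11 gives for it. We have:

- (a) if $o$ is good, then the shape of $(\Gamma,o)$ occurs in $\mathfrak C_{|\Gamma|}$;
- (b) the converse holds if all bounded elastic cells have length at least $L_{|\Gamma|}$.

Fix $\Lambda_F$, $\Lambda_P$ and the list of labels of a small outline. There are finitely many choices. Up to a shift, an outline with these data is given by the vector $g$ of lengths of its $k\ge0$ bounded maximal constant intervals. Let $G$ be the set of vectors of good outlines.

The set $G$ is upward closed because $W_{\mathcal O}$ is closed under stretchings. It is also decidable. Indeed, if we freeze all points of the bounded intervals, no bounded elastic cell remains, and (a) and (b) apply.

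Let $g$ be minimal in $G$, and number its components so that $g_1\le\dots\le g_k$. We claim that

$$g_i\le L_z,\qquad\text{where }z=g_1+\dots+g_{i-1}.\tag{11}$$

Freeze the points of the intervals numbered $1,\dots,i-1$. By (a), the resulting shape occurs in $\mathfrak C_z$. If $g_i>L_z$, shorten each of the other bounded intervals to length $L_z$. The shape is unchanged, so the new vector is in $G$ by (b). This contradicts minimality.

By induction on $i$, (11) gives a computable bound on all minimal vectors of $G$. As $G$ is decidable, we can list them.

By Lemma 6 (ii), $\Theta_{\mathcal O}$ has to say that the CIs always hold and that every demand is served by the inverse of a good outline. We express the latter as in Lemma 9, by a disjunction over the choices of data and their minimal vectors $g$. In the list defining a $\mathsf{cut}$ formula, an interval with label $\lambda$ is represented by $\mathsf{fit}(\lambda^-)$. To require length at least $g_i$, we repeat this entry $g_i$ times. ∎

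## 5. Answering Ontology-Mediated Queries

Table 1 summarises the complexity results.

| problem | combined complexity | data complexity |
|---|---|---|
| consistency | ExpSpace-complete | NP-complete |
| atomic OMQs | ExpSpace-complete | coNP-complete |
| arbitrary OMQs | decidable | PSpace-complete |

*Table 1: Reasoning with phase ontologies (Theorems 12, 14 and 15).*

### 5.1 Consistency and Atomic Queries

**Theorem 14.** *For phase ontologies, consistency is NP-complete for data complexity. Answering atomic OMQs is coNP-complete for data complexity and ExpSpace-complete for combined complexity.*

*Proof.* Let $\bar A$ be fresh. The pair $(a,n)$ is a certain answer to $(\mathcal O,A)$ iff adding $\bar A\sqsubseteq\neg A$ and $\bar A(a,n)$ causes inconsistency. Conversely, inconsistency is equivalent to entailment of a fresh concept name. By Theorem 12, it therefore suffices to prove the first claim. For hardness, the CIs $\top\sqsubseteq A_1\sqcup A_2\sqcup A_3$ and $A_i\sqsubseteq\neg\exists P.A_i$ express 3-colourability.

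For membership, fix $\mathcal O$ and discard facts about names outside it. We claim that $(\mathcal O,\mathcal A)$ is consistent iff there are beams $\mathbf b_a\in W_{\mathcal O}$ and admissible outlines $o_{aa'}=o_{a'a}^-$ such that:

- they contain the facts of $\mathcal A$, and $\mathbf b_a$ fits $o_{aa'}$;
- each outline has at most $K+2|\mathsf{tem}(\mathcal A)|$ changes;
- every label of $o_{aa}$ equals its inverse.

The forward direction follows from Lemma 3 and from Lemma 4 with $M_0=\mathsf{tem}(\mathcal A)$. For the converse, take a common frame containing $\mathsf{tem}(\mathcal A)$. Apply Lemma 5 to the individuals one after another, stretching each against the earlier ones. A stretched beam still fits all its outlines, because they are constant outside the frame. Complete $o_{aa}$ by placing each recurring label $\lambda$ at infinitely many moments where the beam of $a$ satisfies $\mathsf{fit}(\lambda)$, using different moments for different labels. This gives a rod equal to its inverse, and Lemma 3 (ii) applies.

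It remains to guess these data in polynomial time. Annotate the beams in $W_{\mathcal O}$ with the truth values of all formulas $\mathsf{fit}(\lambda)$ and all possible conjuncts of (9). By Theorem 13 and the LTL tableau construction, the annotated beams are read off the bi-infinite paths of a fixed finite graph that satisfy fixed Büchi conditions at both ends.

Cut $\mathbb Z$ at every change of an outline and around every point of $\mathsf{tem}(\mathcal A)$. This gives polynomially many segments. On each segment, the outlines and facts confine the path of each individual to some set $V$ of vertices.

There are only finitely many triples $(v,V,v')$. So there is a constant $c$ such that every length can be replaced by a length at most $c$ for which exactly the same triples admit a path from $v$ to $v'$ within $V$. Shorten each bounded segment longer than $c$ in this way, for all individuals simultaneously. This preserves all the conditions.

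We can now guess the outlines and the bounded parts of the paths. The two infinite ends of each path are checked in a fixed table. Admissibility is an MSO-definable, hence regular, property of the list of labels, so it is checked in polynomial time. ∎

### 5.2 Arbitrary Instance Queries

A query may use next and pass arbitrary concepts along persistent roles. It does so only up to a bounded distance from the data, and beyond that distance Theorem 13 applies. The induction on distance below is the one familiar from products of LTL with modal logic **K** (Gabbay et al., 2003).

**Theorem 15.** *Answering OMQs $(\mathcal O,Q)$, where $\mathcal O$ is a phase ontology and $Q$ is any concept, is decidable. It is PSpace-complete for data complexity.*

*Proof.* Let $d$ be the nesting depth of restrictions in $Q$, and treat these restrictions as new atoms. For $j\le d$, a *$j$-beam* is a beam extended with truth values for the new atoms of depth at most $j$. Define links between a $j$-beam and a $j'$-beam with $|j-j'|\le1$ by (7), imposing each implication for all restrictions that are atoms of the beam in its conclusion. Their fillers can be evaluated in the other beam.

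Put $W_0=W_{\mathcal O}$. Let $W_{j+1}$ be the set of $(j+1)$-beams all of whose demands are met by members of $W_j$. We claim that $(a,n)$ is not a certain answer iff the conditions of Lemma 3 (ii) can be satisfied with $W_d$ in place of $W_{\mathcal O}$ and with $\mathbf b_a,n\not\models Q$.

In any model, the $j$-beam of every element is in $W_j$, by induction on $j$. This gives one direction. For the other, unravel as in Lemma 3. Individuals have level $d$, and the children of an element of level $j$ have level $\max(j-1,0)$. Each neighbour of an element of level $j$ has level at least $j-1$. The induction of Lemma 3 therefore shows that its beam is correct for all subconcepts of $\mathcal T$ and all subconcepts of $Q$ of depth at most $j$. This proves the claim.

By Theorem 13, $W_0$ is effectively definable in monadic second-order logic over $(\mathbb Z,<)$. Hence so is each $W_j$, and so is linking. After folding $\mathbb Z$ onto $\mathbb N$, these definitions can be converted to Büchi automata (Büchi, 1962), which gives decidability. For a fixed OMQ, we test nonemptiness of an intersection of polynomially many automata of polynomial size. There is one for each individual, one for each pair, and one for the ABox and the candidate answer. This test is in PSpace.

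For hardness, encode a deterministic linear-bounded automaton with a PSpace-complete halting problem by tiles. We obtain a fixed tile set for which it is PSpace-hard to decide whether a given row $\tau_1\dots\tau_n$ extends to a tiling of $\{1,\dots,n\}\times\mathbb N$. Let $\mathcal O$ consist of $\top\sqsubseteq\bigsqcup_\tau T_\tau$ and $\Diamond_P R\sqsubseteq R$, and put

$$Q=\exists P.\Diamond_F\Bigl(\bigsqcup_{(\tau,\tau')\in H}(T_\tau\sqcap\exists R.T_{\tau'})\ \sqcup\bigsqcup_{(\tau,\tau')\in V}(T_\tau\sqcap\bigcirc_F T_{\tau'})\Bigr),$$

where $H$ and $V$ are the sets of horizontally and vertically incompatible pairs. The ABox consists of $T_{\tau_i}(a_i,0)$ and $P(a,a_i,0)$ for $i\le n$, and $R(a_i,a_{i+1},0)$ for $i<n$.

A tiling gives a model in which $Q$ fails at $(a,0)$. Conversely, in any such model, choose one tile for each $a_i$ at each moment $t\ge0$, taking $\tau_i$ at $0$. This gives a tiling. ∎

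The hard OMQ has a positive query, and its ontology is expressible in $\textit{DL-Lite}^{\Box}_{bool/core}$. It thus raises the coNP lower bound that Artale et al. (2022) record for such OMQs to PSpace.

## 6. Conclusions

Rigid roles, qualified restrictions and eventualities on roles can coexist with general Boolean CIs in a decidable logic. In a phase ontology, neighbouring elements need to share only boundedly many intervals, together with recurring events, and they have no common clock with which to measure them. Each undecidability proof in Theorem 2 restores such a clock. Several questions remain open.

- **(dense time)** Does decidability hold over $(\mathbb Q,<)$ or $(\mathbb R,<)$ with strict operators? Next is not definable there, but occurrences of a role can accumulate at a finite moment, which Lemma 4 does not cover.
- **(higher arity)** Is there an analogous non-monodic extension of the guarded fragment of first-order temporal logic?
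- **(queries)** What is the combined complexity of answering arbitrary OMQs with queries of a given depth? The procedure in Theorem 15 is non-elementary when the depth is unbounded.
- **(rewritability)** Which phase ontologies with eventualities on roles admit first-order rewritings of atomic queries, possibly with recursion?
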